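# Can a Policy Be Clipped? Single-Policy Coverage for Preference Fine-tuning without Online Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Song et al. (2024) separate online RLHF from offline methods such as DPO by the data coverage that each requires. Their separation rests on an asymmetry. A reward model can be clipped, whereas the implicit reward $\beta\log(\pi/\pi_{\rm ref})$ of a policy seemingly cannot, because the result must be normalized over exponentially many responses. We ask whether this asymmetry is real.

We give an output layer that maps any autoregressive policy, token by token, into a prescribed band $a\le\pi/\pi_{\rm ref}\le b$. It fixes every policy already in the band and is 1-Lipschitz in total variation at every response length. Among convex trust regions closed under data processing, only pointwise ratio constraints can be enforced exactly without exponentially many queries. In particular, a KL ball cannot.

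Combining the layer with a regularizer computed from next-token distributions on the preference data gives a fully offline algorithm. For bounded true rewards, its regret is $\widetilde O\big(\min\{W_\infty\log|\Pi|/(\beta n),\,W_2\sqrt{\log|\Pi|/n}\}\big)$, where $W_k$ is the $L^k$ norm of the optimal policy's density ratio. It needs no boundedness assumption on the policy class and no knowledge of the coverage. Unlabeled online samples cannot improve its worst-case dependence on $n$, $\beta$ and coverage, beyond a $\log\log n$ factor.

## 1 Introduction

Preference fine-tuning is usually done in one of two ways. Online RLHF fits a reward model and optimizes it on samples from the current policy. Offline contrastive methods such as DPO (Rafailov et al., 2023) fit the policy directly to the preference pairs.

Song et al. (2024) proved that the two behave differently under partial coverage. A DPO policy can be accurate on the data and still have objective value $-\infty$, while RLHF needs to cover only a KL ball around the reference policy. Their remedy, HyPO, adds a reverse-KL penalty estimated from unlabeled online samples.

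One assumption drives this separation. The RLHF reward model is bounded pointwise, which clipping guarantees, and Song et al. argue that no natural policy class gives the same bound for implicit rewards. Other analyses of direct alignment assume such a bound outright (Xie et al., 2024; Huang et al., 2025). This suggests the following question:

> *Can a policy be clipped the way a reward model can? If so, does coverage still give a reason to sample online?*

The argument of Song et al. treats a response as a single action. A language model also exposes its next-token distribution at each prefix, and this is enough to answer the question. Our contributions are as follows.

- **Only pointwise constraints are enforceable.** Suppose a sampler always produces a feasible policy and leaves feasible policies unchanged. For a convex trust region closed under data processing, either it needs exponentially many queries or the region is a pointwise constraint on $\pi/\pi_{\rm ref}$ (Theorem 4.1).

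- **Policies can be clipped exactly.** Every band is enforced by an output layer with no lookahead, no rollouts and no trainable parameters. Like scalar clipping, the layer preserves order and is nonexpansive (Theorem 4.2). It removes the failure of DPO under partial coverage, and it removes the bounded implicit reward assumption from the guarantee for $\chi$PO.

- **Optimal rates are attainable offline.** Our algorithm, Capped DPO, never generates a response during training. For any finite realizable class, it attains a $1/n$ rate under single-policy coverage and adapts to every moment of order at least two of $\pi^*/\pi_{\rm ref}$ (Theorem 5.1). A nearly matching lower bound holds for algorithms with unlimited unlabeled rollouts (Proposition 5.1).

In the setting of Song et al., the coverage gap is therefore caused by the parametrization of the policy, and it can be closed offline.

## 2 Related Work

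**Coverage in preference fine-tuning.** $\chi$PO (Huang et al., 2025) attains an $n^{-1/2}$ rate under single-policy coverage, assuming that all implicit rewards in the class are bounded. Its authors note that filtering the class would secure this assumption but may be impractical. They also show that DPO with an SFT term (Liu et al., 2024) can fail without convexity. Barla et al. (2026) address unknown data distributions.

For the regularized objective, Zhao et al. (2025) obtain a $1/n$ rate with general reward classes. They use a pointwise bonus, the exact Gibbs policy of the pessimistic reward, and a class-dependent coefficient $D^2_{\pi^*}$ that the density ratio does not control. Ji et al. (2026) treat the tabular case. We know of no earlier rollout-free method with a $1/n$ rate under density-ratio single-policy coverage for unrestricted policy classes.

**Bounding likelihood ratios.** The closest construction to our layer comes from sequential testing. Fischer and Ramdas (2024) truncate a likelihood-ratio martingale at a threshold and restore its conditional mean by a multiplicative boost. The idea of truncating and redistributing at every step is theirs. We redistribute additively, which yields order preservation and nonexpansiveness. The multiplicative rule is not Lipschitz (Remark 4.1).

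For copyright protection, Vyas et al. (2023) bound ratios by rejection sampling, and He et al. (2026) decode under per-token KL or max-divergence budgets.

**Estimating divergences and leaked mass.** Amini et al. (2025) and Re et al. (2026) use next-token distributions to reduce the variance of sequence-level estimates. Our regularizer is an off-policy estimator of this kind. Its concentration follows from the classical energy inequality for increasing processes (Garsia, 1973). Asadi et al. (2025) and Im et al. (2026) propose other penalties against the displacement of probability mass in DPO.

## 3 Preliminaries

Prompts are drawn from $\rho$, and responses lie in $\mathcal Y=\mathcal V^H$ for a finite vocabulary $\mathcal V$. For a prefix $s$, let $\pi(s\mid x)$ be the probability that the response begins with $s$. We write
$$M^\pi(x,s)=\pi(s\mid x)/\pi_{\rm ref}(s\mid x)$$
and drop $x$ when it is fixed. A *query* to a policy returns its next-token distribution at one prefix.

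The dataset consists of $n$ independent comparisons. In each, $x\sim\rho$, the responses $y^1,y^2\sim\pi_{\rm ref}(\cdot\mid x)$ are independent, and $y^1$ wins with probability $\sigma(r^*(x,y^1)-r^*(x,y^2))$, where $\sigma$ is the sigmoid. The winner and loser are $y^+$ and $y^-$. The objective is
$$J(\pi)=\mathbb E_{x\sim\rho}\Big[\mathbb E_{y\sim\pi}\,r^*(x,y)-\beta\,\mathsf{KL}\big(\pi(\cdot\mid x)\,\|\,\pi_{\rm ref}(\cdot\mid x)\big)\Big].$$

**Assumption 3.1 (Bounded true reward).** $\|r^*\|_\infty\le R$ for a known $R\ge\max\{1,\beta\}$.

Put $B=R/\beta\ge1$. The maximizer of $J$ is $\pi^*\propto\pi_{\rm ref}\,e^{r^*/\beta}$. With $M^*=M^{\pi^*}$, it satisfies
$$e^{-2B}\le M^*\le e^{2B},\qquad J(\pi^*)-J(\pi)=\beta\,\mathbb E_x\,\mathsf{KL}(\pi\,\|\,\pi^*).\tag{1}$$

**Assumption 3.2 (Realizability).** The class $\Pi$ is finite and contains $\pi^*$. Its members are positive wherever $\pi_{\rm ref}$ is.

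Positivity serves only to define the DPO objective
$$\ell_{\rm dpo}(\pi)=\widehat{\mathbb E}\,\log\sigma\big(\beta\log M^\pi(x,y^+)-\beta\log M^\pi(x,y^-)\big),$$
where $\widehat{\mathbb E}$ averages over the dataset. Members of $\Pi$ may have arbitrarily large ratios and may put mass outside the support of $\pi_{\rm ref}$.

We measure coverage by $W_k=\|M^*\|_{L^k(\rho\circ\pi_{\rm ref})}$. Thus $W_\infty$ is the single-policy coefficient discussed by Song et al., and $W_2^2=\mathbb E_{\pi^*}[\pi^*/\pi_{\rm ref}]$ is the coefficient used by Huang et al.

## 4 Pointwise Constraints Can Be Enforced Token by Token, but KL Constraints Cannot

Clipping a reward always gives a feasible value and never alters a feasible one. The first property provides robustness, and the second preserves realizability. We ask for both properties for policies, working with a fixed prompt.

**Definition 4.1 (Trust region).** A trust region $\mathcal T$ is a nonempty collection of pairs $(q,p)$ of distributions on a common finite set. It must be closed under mixtures of pairs, and under applying the same Markov kernel to both coordinates.

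Examples are all $f$-divergence balls, all Rényi balls, and the *bands* $\{(q,p):ap\le q\le bp\}$ with $0\le a\le1\le b<\infty$.

**Definition 4.2 (Enforcer).** An enforcer for $\mathcal T$ is a randomized algorithm that queries policies $q,p$ on $\mathcal V^H$ and outputs one response. The law $\tilde q$ of its output must always satisfy $(\tilde q,p)\in\mathcal T$, and must equal $q$ whenever $(q,p)\in\mathcal T$.

An enforcer may draw online samples, at a cost of $H$ queries each.

### 4.1 Only Pointwise Constraints Are Enforceable

The *ratios* of a pair are the values $q(y)/p(y)\in[0,\infty]$ at points where $q(y)+p(y)>0$.

**Theorem 4.1.** *Suppose that, for each vocabulary, $\mathcal T$ has an enforcer making $o(2^H)$ queries in the worst case. Then there is an interval $I\subseteq[0,\infty]$ containing $1$ such that $\mathcal T$ consists of exactly the pairs whose ratios all lie in $I$.*

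**Proof sketch.** Take a deviation from $p$ whose ratios occur somewhere in $\mathcal T$. It becomes feasible when confined to a small fraction of prefixes, so the enforcer must then leave it alone. The output law is a low-degree polynomial in the indicators of the deviating prefixes. This forces the enforcer to leave the deviation alone even when it occurs at every prefix. The full proof is in Appendix B.1. ∎

A reverse-KL ball of finite positive radius allows every finite ratio but not every pair with finite ratios. It is therefore not efficiently enforceable. This ball is the constraint behind the idealized form of HyPO.

### 4.2 Every Band Is Enforceable

Write $p=\pi_{\rm ref}(\cdot\mid x)$ and fix $0\le a\le1\le b<\infty$. We define the layer for every function $q:\mathcal Y\to[0,\infty)$, normalized or not. Let $q(s)$ be the sum of $q$ over the completions of $s$, and set
$$[v]_s=\min\{\max\{v,\,ap(s)\},\,bp(s)\}.$$

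**Definition 4.3 (Clipping layer).** Start from $\tilde q(\emptyset)=[q(\emptyset)]_\emptyset$. Given $\tilde q(s)$, define for each token $z$
$$\tilde q(sz)=\big[q(sz)+c_s\,p(sz)\big]_{sz},\quad\text{where $c_s\in\mathbb R$ is chosen so that}\quad\sum_z\tilde q(sz)=\tilde q(s).\tag{2}$$
The result is $\mathsf{Clip}_{a,b}(q)=\tilde q$.

The sum in (2) is continuous and nondecreasing in $c_s$, and it attains both $ap(s)$ and $bp(s)$. Hence a solution exists. Each summand is nondecreasing, so all solutions give the same values $\tilde q(sz)$.

If $q$ is a policy, so is $\tilde q$. Its next-token distribution at $s$ depends only on those of $q$ and $p$ at $s$ and on the three numbers $q(s),p(s),\tilde q(s)$. Solving (2) takes one sort of $2|\mathcal V|$ breakpoints. Sampling from $\tilde q$, or computing an exact likelihood under it, thus costs one pass of each model along the response.

**Theorem 4.2.** *For every $H$, the map $F=\mathsf{Clip}_{a,b}$ has the following properties.*

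1. *$ap\le Fq\le bp$ for all $q$, and $Fq=q$ whenever $ap\le q\le bp$.*
2. *If $q\le q'$ pointwise, then $Fq\le Fq'$ pointwise.*
3. *$\mathsf{TV}(Fq,Fq')\le\mathsf{TV}(q,q')$ for all policies $q,q'$.*
4. *For a policy $q$, $\mathsf{TV}(q,Fq)$ is at most twice the distance from $q$ to the policies in the band. If $a=0$, then $Fq$ is a nearest such policy, and $\mathsf{TV}(q,Fq)=\sum_y(q(y)-bp(y))_+$.*

**Proof.** *Part 1.* The bounds hold by construction. For $q$ in the band, $c_s=0$ solves (2) at every prefix.

*Part 2.* We prove the following claim by backward induction on the length of $s$. Suppose that, for some $c\le c'$,
$$\tilde q(s)=[q(s)+cp(s)]_s\quad\text{and}\quad\tilde q'(s)=[q'(s)+c'p(s)]_s.$$
Then $\tilde q\le\tilde q'$ on all completions of $s$. Part 2 is the case $s=\emptyset$, $c=c'=0$.

The hypothesis gives $\tilde q(s)\le\tilde q'(s)$, which settles the case of a complete response. If $\tilde q(s)=ap(s)$, then $\tilde q=ap$ on all completions, and the claim follows. It follows in the same way if $\tilde q'(s)=bp(s)$.

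Otherwise $ap(s)<\tilde q(s)\le\tilde q'(s)<bp(s)$. Neither value was truncated, so
$$\tilde q'(s)-\tilde q(s)=q'(s)-q(s)+(c'-c)p(s)\ge q'(s)-q(s).$$
Let $c_s$ solve (2) for $q$. Since $[\cdot]_{sz}$ is 1-Lipschitz and $q'(sz)\ge q(sz)$,
$$\sum_z[q'(sz)+c_sp(sz)]_{sz}\le\tilde q(s)+q'(s)-q(s)\le\tilde q'(s).$$
Hence (2) for $q'$ has a solution $c_s'\ge c_s$. Every child $sz$ now satisfies the hypothesis of the claim, which completes the induction.

*Part 3.* We use the argument of Crandall and Tartar (1980). By Part 2, $F(q\vee q')$ dominates both $Fq$ and $Fq'$. Therefore
$$\sum_y(Fq-Fq')_+\le\sum_y\big(F(q\vee q')-Fq'\big)=\min\{1+\mathsf{TV}(q,q'),\,b\}-1\le\mathsf{TV}(q,q').$$

*Part 4.* For any policy $q'$ in the band, Parts 1 and 3 give
$$\mathsf{TV}(q,Fq)\le\mathsf{TV}(q,q')+\mathsf{TV}(Fq',Fq)\le2\,\mathsf{TV}(q,q').$$
If $a=0$, then $Fq\ge F(q\wedge bp)=q\wedge bp$, so $\sum(q-Fq)_+\le\sum(q-bp)_+$. No policy bounded by $bp$ is closer to $q$. ∎

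**Remark 4.1.** The additive shift matters. Take $H=1$, $p$ uniform on three tokens, $a=0$ and $b=3/2$. For small $\eta$, the multiplicative rule $\min\{cq,bp\}$ sends $(1-3\eta,2\eta,\eta)$ to $(\frac12,\frac13,\frac16)$ and $(1-3\eta,\eta,2\eta)$ to $(\frac12,\frac16,\frac13)$. It turns distance $\eta$ into distance $1/6$.

**Remark 4.2.** The factor two in Part 4 is optimal for enforcers that choose each token without querying later prefixes. Let $p$ be uniform on $\{0,1\}\times\{0,1,2\}$, and take the band $[\frac12,\frac32]$. Give $q$ the ratios $(2,\frac12,\frac12)$ after token $0$ and $(0,\frac32,\frac32)$ after token $1$. Its distance to the band is $1/12$. At the first token $q$ looks like $p$, so the enforcer must keep that token uniform. It must then move mass $1/12$ within each branch.

### 4.3 Offline Contrastive Methods over a Clipped Class

Applying the layer to each member of $\Pi$, at every prompt, gives a class $\mathsf{Clip}_{a,b}(\Pi)$ of size at most $|\Pi|$. Its likelihoods on the dataset are computable offline, so any contrastive loss can be evaluated on it.

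**Corollary 4.1 (DPO).** *Let Assumptions 3.1 and 3.2 hold, with $a=e^{-2B}$ and $W_\infty\le b\le e^{2B}$. Then $\mathsf{Clip}_{a,b}(\Pi)$ contains $\pi^*$, and each of its members has $|\beta\log M^\pi|\le2R$. If a member $\pi$ satisfies*
$$\mathbb E_{\rho\circ\pi_{\rm ref}}\big(\beta\log M^\pi(x,y)-r^*(x,y)-c(x)\big)^2\le\varepsilon_{\rm dpo}$$
*for some function $c$, then $J(\pi^*)-J(\pi)\le\min\{b\,\varepsilon_{\rm dpo}/\beta,\ 2\sqrt{b\,\varepsilon_{\rm dpo}}\}$.*

**Proof.** The first two claims follow from (1) and Theorem 4.2. Fix a prompt, and put $\lambda=\log(\pi/\pi^*)$ and $\nu=(\pi+\pi^*)/2\le bp$. Then $\mathsf{KL}(\pi\|\pi^*)\le\sum(\pi-\pi^*)\lambda$.

Let $c'$ be any constant. By Lemma A.1, and because $\tanh(\cdot/2)$ is $\frac12$-Lipschitz, the sum is at most $\mathrm{Var}_\nu(\lambda)\le b\,\mathbb E_p(\lambda-c')^2$. It is also at most $2\,\mathbb E_\nu|\lambda-c'|\le2\sqrt{b\,\mathbb E_p(\lambda-c')^2}$.

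Choose $c'$ so that $\beta(\lambda-c')$ is the error in the hypothesis. Averaging over prompts and applying (1) gives the result. ∎

Without the layer, the same hypothesis permits $J(\pi)=-\infty$ (Song et al., 2024, Proposition 4.1).

We next recall Theorem 3.1 of Huang et al. (2025). Let $r^*\in[0,R_{\max}]$ with $R_{\max}\ge1$, let $\pi_{\rm ref}>0$, and put $\phi(m)=m+\log m$. Assume that:

- (i) the class contains the policy $\pi^\chi$ for which $\beta\phi(M^{\pi^\chi})-r^*$ depends only on $x$;
- (ii) for every $\pi$ in the class and every $x$, the values $\beta\phi(M^\pi(x,\cdot))$ differ by at most $V_{\max}$, where $V_{\max}\ge R_{\max}$.

Then, with probability $1-\delta$, the expected reward of $\chi$PO falls short of that of every policy $\pi$ by
$$O\big(\kappa\sqrt{\mathcal C^\pi}+\beta\,\mathcal C^\pi+\kappa^2/\beta\big),\qquad\mathcal C^\pi=\mathbb E_\pi M^\pi,\quad\kappa=V_{\max}e^{2R_{\max}}\sqrt{\log(|\Pi|/\delta)/n}.$$
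Condition (ii) forces $M^\pi\le1+V_{\max}/\beta$ throughout the class, so it is itself a global coverage condition.

**Corollary 4.2 ($\chi$PO).** *Define $a,b$ by $\phi(a)=1-R_{\max}/\beta$ and $\phi(b)=1+R_{\max}/\beta$. If $\Pi$ satisfies (i) alone, then $\chi$PO run on $\mathsf{Clip}_{a,b}(\Pi)$ has the guarantee above with $V_{\max}=2R_{\max}$.*

**Proof.** The clipped class satisfies (ii) by construction. At each prompt, $M^{\pi^\chi}$ takes a value at most $1$ and a value at least $1$, and $\beta\phi(M^{\pi^\chi})$ varies by at most $R_{\max}$. Since $\phi(1)=1$, the policy $\pi^\chi$ lies in the band, and the layer preserves (i). ∎

## 5 Capped DPO: Regularizing with Next-Token Distributions in Place of Online Samples

Corollary 4.1 requires knowing $W_\infty$, and it is weak when $M^*$ has a heavy tail. To remove both restrictions, we estimate offline how much mass a policy places above a given ratio. This estimate plays the role that the online KL term plays in HyPO.

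Let $h(u)=\max_{0\le t\le1}(ut-t^2/2)$ be the one-sided Huber function. It is convex, nondecreasing and 1-Lipschitz, with $(u-\frac12)_+\le h(u)\le u_+^2/2$. For $b\ge1$, define
$$g_b(m)=\frac mb-h\Big(\frac mb-\frac1B\Big),\qquad m\ge0.$$
The function $g_b$ is concave and nondecreasing, with values in $[0,\frac32]$. Our population regularizer is
$$D_b(\pi)=\frac1b-\mathbb E_{\rho\circ\pi_{\rm ref}}\,g_b(M^\pi)=\mathbb E_{\rho\circ\pi_{\rm ref}}\,h\Big(\frac{M^\pi}b-\frac1B\Big)+\frac1b\,\mathbb P_{\rho\circ\pi}\big[\pi_{\rm ref}(y\mid x)=0\big].\tag{3}$$

The plain sample average of $1/b-g_b(M^\pi)$ is unbiased. However, it can fluctuate at order $n^{-1/2}$ even when $D_b(\pi)=0$, which is too large for our purpose. We instead sum Jensen gaps along the response:
$$A_b^\pi(x,y)=\sum_{t=0}^{H-1}\Big(g_b\big(M^\pi(x,y_{1:t})\big)-\mathbb E_{z\sim\pi_{\rm ref}(\cdot\mid x,y_{1:t})}\,g_b\big(M^\pi(x,y_{1:t}z)\big)\Big),$$
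$$\widehat D_b(\pi)=h\Big(\frac1b-\frac1B\Big)+\frac12\,\widehat{\mathbb E}\big[A_b^\pi(x,y^+)+A_b^\pi(x,y^-)\big].$$
The inner expectation is an exact sum over the vocabulary. It uses only the forward passes that DPO already makes.

**Lemma 5.1.** *Fix $\pi$, $b\ge1$ and $\varepsilon>0$. Each of the following holds with probability at least $1-e^{-n\varepsilon}$:*
$$\widehat D_b(\pi)\ge\tfrac12D_b(\pi)-3\varepsilon,\qquad\widehat D_b(\pi)\le2D_b(\pi)+3\varepsilon.$$

Neither $H$ nor the coverage of $\pi$ appears in these bounds. For the algorithm, set
$$G=\lceil\log_2n\rceil+1,\qquad\varepsilon=\frac{\log(3G|\Pi|/\delta)}{n}.$$

> **Algorithm 1: Capped DPO**
>
> 1. Compute $\ell_{\max}=\max_{\pi\in\Pi}\ell_{\rm dpo}(\pi)$.
> 2. For $b=1,2,4,\dots,2^{G-1}$:
>    - Compute $\pi_b\in\arg\max_{\pi\in\Pi}\ \ell_{\rm dpo}(\pi)-\widehat D_b(\pi)$.
>    - If $\ell_{\rm dpo}(\pi_b)-\widehat D_b(\pi_b)\ge\ell_{\max}-7\varepsilon$, return $\widehat\pi=\mathsf{Clip}_{0,2b}(\pi_b)$.
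> 3. If no value of $b$ passes, return $\pi_{\rm ref}$.

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, let $\delta\in(0,1)$, and suppose $\varepsilon\le1$. Put $b^*=\min\{b\ge1:D_b(\pi^*)\le\varepsilon\}$. With probability at least $1-\delta$,*
$$J(\pi^*)-J(\widehat\pi)\le K R e^{2R}\,b^*\varepsilon\le KRe^{2R}\inf_{k\in[2,\infty]}W_k\,(R/\beta)^{1-2/k}\,\varepsilon^{1-1/k},$$
*where $K$ is an absolute constant.*

For constant $R$, the case $k=\infty$ gives $O(W_\infty\varepsilon/\beta)$, and $k=2$ gives $O(W_2\sqrt\varepsilon)$. Only the coverage of $\pi^*$ enters.

The proof uses a deterministic regret bound. With $\lambda=\log(\pi/\pi^*)$, define the truncated pairwise error
$$\mathcal E(\pi)=\mathbb E_{x\sim\rho}\,\mathbb E_{y,y'\sim\pi_{\rm ref}}\min\big\{(\lambda(x,y)-\lambda(x,y'))^2/B^2,\ 1\big\}.$$

**Lemma 5.2.** *If $\pi\in\Pi$, $1\le b\le b'$ and $2b\le e^{4B}$, then*
$$J(\pi^*)-J\big(\mathsf{Clip}_{0,2b}(\pi)\big)\le R\,\big[60\,bD_b(\pi)+48\,b'D_{b'}(\pi^*)+144\,b'\mathcal E(\pi)\big].$$

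Both lemmas are proved in Appendix B.

**Proof of Theorem 5.1.** The function $b\mapsto D_b(\pi^*)$ is continuous and nonincreasing. It is at most $1/b$, and by (1) it vanishes at $b=Be^{2B}$. Since $\varepsilon\ge1/n$, we get $b^*\le\min\{n,Be^{2B}\}$.

Let $b'$ be the least power of two with $b'\ge b^*$. Then $b'$ is on the algorithm's grid, $b'\le2b^*$, $D_{b'}(\pi^*)\le\varepsilon$, and $2b'\le4Be^{2B}\le e^{4B}$.

Let $\mathsf{Hel}(\pi)$ be the squared Hellinger error defined in Appendix A. Apply Lemmas 5.1 and A.2, with a union bound over at most $3G|\Pi|$ events. With probability at least $1-\delta$, for all $\pi\in\Pi$ and all $b$ on the grid,
$$\ell_{\rm dpo}(\pi^*)-\ell_{\rm dpo}(\pi)\ge\mathsf{Hel}(\pi)-2\varepsilon,\qquad\widehat D_b(\pi)\ge\tfrac12D_b(\pi)-3\varepsilon,\qquad\widehat D_{b'}(\pi^*)\le5\varepsilon.$$

The first inequality gives $\ell_{\rm dpo}(\pi^*)\ge\ell_{\max}-2\varepsilon$. Together with the third, it shows that the test passes at $b'$. So the algorithm stops at some $b\le b'$.

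At that $b$, the test, the bound $\ell_{\max}\ge\ell_{\rm dpo}(\pi^*)$ and the first two inequalities give
$$\mathsf{Hel}(\pi_b)+\tfrac12D_b(\pi_b)\le12\varepsilon.$$
By Lemma A.3, $\mathcal E(\pi_b)\le384\,e^{2R+1}\varepsilon$. Lemma 5.2 now yields the first bound.

For finite $k\ge2$ and $v\ge0$, we have $h(v-1/B)\le v^2\,\mathbf 1\{v>1/B\}\le v^kB^{k-2}$. Hence $D_b(\pi^*)\le W_k^kB^{k-2}/b^k$. This equals $\varepsilon$ at $b=W_kB^{1-2/k}\varepsilon^{-1/k}\ge1$. For $k=\infty$, $D_b(\pi^*)=0$ at $b=W_\infty B$. This proves the second bound. ∎

### 5.1 Unlabeled Online Samples Cannot Improve the Rate

The following standard two-point argument is similar in spirit to the lower bound of Zhao et al. (2025). It applies to learners that know $\Pi$ and $\pi_{\rm ref}$ completely, and hence to learners with unlimited unlabeled rollouts.

**Proposition 5.1.** *Let $R=1$, $\beta\le1$, $k\in[2,\infty]$ and $W\ge4$. Suppose that*
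$$\tfrac W4(\beta^2n)^{1/k}\le\min\{e^{1/\beta}/2,\ \beta^2n/6\}.$$
*There are two instances with a common $\pi_{\rm ref}$, a common realizable class of size two, and $W_k\le W$, with the following property. Every learner given $n$ comparisons has, on one of the instances and with probability at least $1/4$, regret at least*
$$\tfrac1{24}\,W\,\beta^{-(1-2/k)}\,n^{-(1-1/k)}.$$

In this range, and for constant $R$, $|\Pi|$ and $\delta<1/4$, Theorem 5.1 is tight up to a $\log\log n$ factor for every $k$. The proof is in Appendix B.4.

## 6 Discussion

Our results have several limitations.

- The guarantees assume exact maximization over $\Pi$. We do not analyze gradient methods, and we report no experiments.
- We assume $\pi^*\in\Pi$. A realizable reward class may be much simpler than a realizable policy class, and this remains a reason to prefer RLHF (Swamy et al., 2025).
- As in the separation of Song et al., the preference data come from $\pi_{\rm ref}$. Lemma 5.1 does not apply to data from an unknown model.
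- Proposition 5.1 concerns unlabeled samples. New labels on online samples can improve coverage itself (Kim et al., 2026).
- Theorem 4.1 concerns exact enforcement. It does not rule out approximate KL control, or decoders that also alter feasible policies.

## A Auxiliary Lemmas

**Lemma A.1.** *Let $\pi,\pi^*$ be distributions and $\nu=(\pi+\pi^*)/2$. On the support of $\nu$, put $\tau=\frac{\pi-\pi^*}{\pi+\pi^*}=\tanh\big(\frac12\log\frac\pi{\pi^*}\big)$. For every real function $f$,*
$$\sum_y(\pi-\pi^*)f=\mathbb E_{y,y'\sim\nu}\big[(\tau(y)-\tau(y'))(f(y)-f(y'))\big].$$

**Proof.** The left side is $2\,\mathbb E_\nu[\tau f]$, and the right side is $2\,\mathrm{Cov}_\nu(\tau,f)$. They agree because $\mathbb E_\nu\tau=0$. ∎

Let $d_\pi=\beta\log M^\pi(x,y^1)-\beta\log M^\pi(x,y^2)$, and let $d_*=d_{\pi^*}$ be the true reward difference. Define
$$\mathsf{Hel}(\pi)=\mathbb E_{x,y^1,y^2}\sum_{\pm}\Big(\sqrt{\sigma(\pm d_\pi)}-\sqrt{\sigma(\pm d_*)}\Big)^2.$$
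The next lemma is the usual likelihood bound (see Zhang, 2006).

**Lemma A.2.** *For fixed $\pi\in\Pi$, with probability at least $1-e^{-n\varepsilon}$, we have $\ell_{\rm dpo}(\pi^*)-\ell_{\rm dpo}(\pi)\ge\mathsf{Hel}(\pi)-2\varepsilon$.*

**Proof.** By independence,
$$\mathbb E\exp\big(\tfrac n2(\ell_{\rm dpo}(\pi)-\ell_{\rm dpo}(\pi^*))\big)=(1-\mathsf{Hel}(\pi)/2)^n\le e^{-n\,\mathsf{Hel}(\pi)/2}.$$
Apply Markov's inequality. ∎

**Lemma A.3.** *$\mathcal E(\pi)\le32\,e^{2R+1}\,\mathsf{Hel}(\pi)$.*

**Proof.** Write $(\sqrt{\sigma(d)},\sqrt{\sigma(-d)})=(\sin\vartheta(d),\cos\vartheta(d))$, where $\vartheta(d)=\arctan e^{d/2}$. On a quarter circle, the squared chord is at least half the squared angle. Also,
$$\vartheta'(d)=\frac1{4\cosh(d/2)}\ge\tfrac14e^{-R-1/2}\quad\text{for }|d|\le2R+1.$$
Since $|d_*|\le2R$ and $\vartheta$ is increasing, the integrand of $\mathsf{Hel}$ is at least $\frac1{32}e^{-2R-1}\min\{(d_\pi-d_*)^2,1\}$. The integrand of $\mathcal E$ equals $\min\{(d_\pi-d_*)^2/R^2,1\}$, and $R\ge1$. ∎

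## B Missing Proofs

### B.1 Proof of Theorem 4.1

Let $I$ be the set of all ratios of pairs in $\mathcal T$. Consider the kernel that keeps its input with probability $\theta$ and otherwise redraws it from $p$. It turns a finite ratio $m$ into $\theta m+1-\theta$. Redrawing from $q$ instead turns the ratio $\infty$ into $1/(1-\theta)$. So $I$ is an interval containing $1$.

Let $(q_0,p_0)$ be a pair on a set $\mathcal Z$ whose ratios all lie in $I$. We must show that it belongs to $\mathcal T$.

*Step 1: a diluted copy belongs to $\mathcal T$.* Let $u$ and $v$ be the least and greatest ratios of $(q_0,p_0)$. Each occurs in some pair in $\mathcal T$. Mixing these two pairs on a disjoint union gives $(q_1,p_1)\in\mathcal T$, with distinct points $z_-,z_+$ of ratios $u,v$.

Each vector $(q_0(z),p_0(z))$ lies in the cone spanned by the vectors at these two points:
$$(q_0(z),p_0(z))=\alpha_z\,(q_1(z_-),p_1(z_-))+\alpha'_z\,(q_1(z_+),p_1(z_+)),\qquad\alpha_z,\alpha_z'\ge0.$$
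For small $\eta\in(0,1)$, define a kernel that sends $z_-$ to $z$ with probability $\eta\alpha_z$ and $z_+$ to $z$ with probability $\eta\alpha'_z$. It sends all remaining mass to a new symbol $\bot$. This shows that
$$\big(\eta q_0+(1-\eta)\delta_\bot,\ \eta p_0+(1-\eta)\delta_\bot\big)\in\mathcal T.\tag{4}$$

*Step 2: a family of policies.* Take $\mathcal V=\mathcal Z\cup\{0,1\}$. Let $p$ generate $H-1$ fair bits followed by a token from $p_0$. For $S\subseteq\{0,1\}^{H-1}$, let $q_S$ have the same next-token distributions, except that it uses $q_0$ after prefixes in $S$.

Suppose that $\zeta=|S|/2^{H-1}\le\eta$, and apply the following kernel to (4). On input $z\in\mathcal Z$, with probability $\zeta/\eta$, output a uniform prefix from $S$ followed by $z$. In all other cases, output a uniform prefix outside $S$ followed by a fresh draw from $p_0$. The image is $(q_S,p)$, so this pair lies in $\mathcal T$.

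*Step 3: the polynomial method* (cf. Nisan and Szegedy, 1994). Choose $H$ so that the enforcer makes at most $Q$ queries, where $1\le Q\le\eta2^{H-1}$. With its randomness fixed, the enforcer is a decision tree of depth at most $Q$ in the bits $\mathbf 1\{w\in S\}$. Hence, for each response $y$, the difference $\tilde q_S(y)-q_S(y)$ is a multilinear polynomial of degree at most $Q$ in these bits.

By Step 2, this polynomial vanishes whenever $|S|\le Q$. It is therefore identically zero, since otherwise it would be nonzero at the support of a lowest-degree monomial.

Taking $S=\{0,1\}^{H-1}$ gives $(q_S,p)=(\tilde q_S,p)\in\mathcal T$. Projecting onto the last token gives $(q_0,p_0)\in\mathcal T$. ∎

### B.2 Proof of Lemma 5.1

Draw $(x,y)\sim\rho\circ\pi_{\rm ref}$. Let $\mathcal F_t$ be generated by $(x,y_{1:t})$, and put $M_t=M^\pi(x,y_{1:t})$. Then $\mathbb E[M_{t+1}\mid\mathcal F_t]\le M_t$. The summands of $A=A_b^\pi$ are
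$$a_t=g_b(M_t)-\mathbb E[g_b(M_{t+1})\mid\mathcal F_t].$$
Each is $\mathcal F_t$-measurable, and each is nonnegative because $g_b$ is concave and nondecreasing.

Put $A_t=\sum_{i\ge t}a_i$. Telescoping gives
$$\mathbb E[A_t\mid\mathcal F_t]=g_b(M_t)-\mathbb E[g_b(M_H)\mid\mathcal F_t]\le\tfrac32.$$
At $t=0$, this and (3) give $D_b(\pi)=h(1/b-1/B)+\mathbb EA$.

For every integer $j\ge2$,
$$A_t^j=\sum_{i\ge t}(A_i^j-A_{i+1}^j)\le j\sum_{i\ge t}a_iA_i^{j-1}.$$
Conditioning the $i$th term on $\mathcal F_i$ and inducting on $j$ yields the energy inequality
$$\mathbb E[A_t^j\mid\mathcal F_t]\le j!\,(3/2)^{j-1}\,\mathbb E[A_t\mid\mathcal F_t].$$
Consequently,
$$\mathbb Ee^{A/3}\le1+\frac{\mathbb EA}3\sum_{j\ge1}2^{1-j}\le e^{2\mathbb EA/3},\qquad\mathbb Ee^{-A/3}\le1-\frac{\mathbb EA}3+\frac{\mathbb EA^2}{18}\le e^{-\mathbb EA/6}.$$

The average of $A$ over $y^+,y^-$ equals its average over $y^1,y^2$. By convexity, it satisfies the same two bounds.

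Apply Markov's inequality to the product over the $n$ comparisons. The empirical mean is at most $2\,\mathbb EA+3\varepsilon$ with probability at least $1-e^{-n\varepsilon}$. It is at least $\frac12\mathbb EA-3\varepsilon$ with the same probability. Adding the nonnegative constant $h(1/b-1/B)$ completes the proof. ∎

### B.3 Proof of Lemma 5.2

Both sides are expectations over prompts, so we fix a prompt and write $p=\pi_{\rm ref}$. Discard responses with $\pi(y)=p(y)=0$. Then $\lambda=\log(\pi/\pi^*)$ is finite on the support of $p$ and equals $+\infty$ elsewhere.

By averaging over $y'$ in the definition of $\mathcal E$, there is a finite $c$ such that
$$\xi=\min\{|\lambda-c|/B,\,1\}\quad\text{satisfies}\quad\mathbb E_p\,\xi^2\le\mathcal E(\pi).$$
Put $\mu=\min\{B\xi,1\}$ and $\omega=\mu\xi$. Then $\omega\le\xi\le1$ and $\omega/B\le\xi^2$.

*Step 1: change of measure.* For $m\ge0$, the definition of $h$ gives
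$$\frac mb\,\omega=\Big(\frac mb-\frac1B\Big)\omega+\frac\omega B\le h\Big(\frac mb-\frac1B\Big)+\frac32\xi^2.$$
Apply this with $(M^\pi,b)$ and with $(M^*,b')$, and take expectations under $p$. Outside the support of $p$ we have $\omega=1$, and the last term of (3) accounts for that mass. Therefore
$$S:=\sum_y(\pi+\pi^*)\,\omega\le bD_b(\pi)+b'D_{b'}(\pi^*)+3b'\mathcal E(\pi).\tag{5}$$

*Step 2: removing the unknown shift $c$.* Let $\gamma(v)$ be $v/B$ truncated to $[-1,1]$, and set $T=\sum_y(\pi-\pi^*)\gamma(\lambda)$. Every summand of $T$ is nonnegative. Since $B\ge1$, we have $\mu=\min\{|\lambda-c|,1\}$, and
$$|\tanh(\lambda/2)-\tanh(c/2)|\le2\mu,\qquad|\gamma(\lambda)-\gamma(c)|\le2\xi.$$
Let $\mu',\xi',\omega'$ denote the values at an independent draw from $\nu=(\pi+\pi^*)/2$. Because $\mu$ is a nondecreasing function of $\xi$, we have $(\mu+\mu')(\xi+\xi')\le2(\omega+\omega')$. Lemma A.1 gives
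$$T\le4\,\mathbb E_{\nu\otimes\nu}\big[(\mu+\mu')(\xi+\xi')\big]\le16\,\mathbb E_\nu\,\omega=8S.\tag{6}$$

*Step 3: applying the layer.* Let $\tilde\pi=\mathsf{Clip}_{0,2b}(\pi)$. By (1), $\tilde\pi\le2bp\le e^{6B}\pi^*$. Also $b\,h(m/b-1/B)\ge(m-2b)_+$, so Part 4 of Theorem 4.2 gives
$$\mathsf{TV}(\pi,\tilde\pi)=\sum_y(\pi-2bp)_+\le bD_b(\pi).\tag{7}$$

Define $\varphi(u)=(1-u)^2$ for $0\le u\le1$, and $\varphi(u)=\int_1^u\min\{\log v,6B\}\,dv$ for $u\ge1$. This function has three properties:

- It is $6B$-Lipschitz.
- It dominates $u\log u-u+1$ on $[0,e^{6B}]$. The two are equal for $u\ge1$, and for $u\le1$ we use $\log u\le u-1$.
- It satisfies $\varphi(u)\le6B(u-1)\gamma(\log u)$. For $u\ge1$, bound the integrand by its value at $u$. For $u\le1$, use $1-u\le\min\{|\log u|,1\}$.

It follows that
$$\mathsf{KL}(\tilde\pi\|\pi^*)\le\mathbb E_{\pi^*}\varphi(\tilde\pi/\pi^*)\le\mathbb E_{\pi^*}\varphi(\pi/\pi^*)+12B\,\mathsf{TV}(\pi,\tilde\pi)\le6BT+12B\,\mathsf{TV}(\pi,\tilde\pi).$$
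Multiply by $\beta$, and substitute (5), (6) and (7). The claim follows from (1). ∎

### B.4 Proof of Proposition 5.1

Put $\theta=1/(\beta^2n)$ and $m=\frac W4\theta^{-1/k}$. The hypothesis says that $m\theta\le1/6$ and $2m\le e^{1/\beta}$. Since $W\ge4$, it also implies $\theta<1$ and $m\ge1$.

Use one prompt and three responses, with
$$\pi_{\rm ref}=(1-2\theta,\ \theta,\ \theta),\qquad\pi_1=(1-3m\theta,\ 2m\theta,\ m\theta),\qquad\pi_2=(1-3m\theta,\ m\theta,\ 2m\theta).$$
Instance $i$ has reward $r_i=\beta\log(\pi_i/\pi_{\rm ref})$ and optimal policy $\pi_i$. All ratios lie in $[\frac12,2m]$, so $|r_i|\le1$. By the triangle inequality, $W_k\le1+3m\theta^{1/k}\le W$.

Bernoulli laws with logits $d$ and $d'$ have KL divergence at most $(d-d')^2/8$. Since $r_1-r_2=(0,\beta\log2,-\beta\log2)$, the KL divergence between the two laws of the dataset is at most
$$n\cdot\frac{4\theta\beta^2\log^22}{8}\le\frac14.$$
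By Pinsker's inequality, their total variation distance is at most $1/2$.

For every policy $\pi$, Jensen's inequality gives
$$\mathsf{KL}(\pi\|\pi_1)+\mathsf{KL}(\pi\|\pi_2)\ge-2\log\sum_y\sqrt{\pi_1\pi_2}\ge2(3-2\sqrt2)\,m\theta\ge m\theta/3.$$
So, for the learner's output $\widehat\pi$, at least one of the events $E_i=\{\mathsf{KL}(\widehat\pi\|\pi_i)\ge m\theta/6\}$ always occurs. Hence $\mathbb P_1(E_1)+\mathbb P_2(E_2)\ge1/2$. On one of the instances, with probability at least $1/4$, the regret is therefore at least
$$\beta m\theta/6=\tfrac1{24}\,W\beta^{-(1-2/k)}n^{-(1-1/k)}.\qquad∎$$
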